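# Hardness of the Sparse Fourier Transform of Generalized $q$-ary Functions from Noiseless Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for the $S$-sparse Fourier transform of a function on $\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$ choose the points at which the function is sampled. We prove that for large alphabets this freedom is indispensable, even without noise. Suppose that enough of the alphabet sizes share a prime factor $p$, and let $S=p^3$. Then no polynomial-time algorithm can approximate every $S$-sparse $\pm1$-valued function from exact, uniformly random samples, unless worst-case lattice problems have efficient quantum algorithms. Under subexponential hardness of learning with errors (LWE), the time required is $2^{S^{\Omega(1)}}$. The hard function rounds $\langle\mathbf v_1,\mathbf z\rangle\langle\mathbf v_2,\mathbf z\rangle+\langle\mathbf v_3,\mathbf z\rangle$ modulo $p$, for a hidden vector $\mathbf z$. Our reduction, QRound, turns three LWE samples with bounded noise into one noiseless sample of this function with zero statistical error. A fixed polynomial modulus therefore supports any number of samples. As a further consequence, LWE implies that one-hidden-layer neural networks and depth-two threshold circuits are hard to learn from noiseless uniform examples on the Boolean cube.

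## 1 Introduction

Functions of categorical variables, such as protein sequences, medical records and strings of tokens, are often studied through their Fourier expansion. Let $\mathbb Z_{\mathbf q}=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$ and $N=\prod_i q_i$. A *generalized $q$-ary function* $f:\mathbb Z_{\mathbf q}\to\mathbb R$ has the expansion

$$
f(\mathbf m)=\sum_{\mathbf k\in\mathbb Z_{\mathbf q}}F[\mathbf k]\prod_{i=1}^n\omega_{q_i}^{m_ik_i},\qquad \omega_q=e^{2\pi\sqrt{-1}/q}. \tag{1}
$$

It is *$S$-sparse* if at most $S$ of the coefficients are nonzero. The GFast algorithm of Tsui, Talreja and Aghazadeh [1] is designed to recover a randomly supported sparse spectrum from $O(Sn)$ noiseless samples, placed on chosen cosets of subgroups. Observed data do not have this structure. Accordingly, the real-world experiments in [1] first train a neural network on the data and then query the network. That paper also names large alphabets, such as those of language processing, as a main open challenge.

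Can the transform over large alphabets be computed from the data directly? Consider the most favorable data: the inputs are independent and uniform, the values are exact, and the spectrum is exactly sparse. Compressed sensing shows that $S\,\mathrm{polylog}N$ such samples determine $f$, but its decoders take time at least $N$ [5]. Noise would give an evident reason for hardness, since noisy samples of a single character are noisy linear equations. Exact samples are different. A single character is then found by Gaussian elimination, and over a fixed prime alphabet the same method learns every sparse $\pm1$-valued function in quasi-polynomial time.

We show that over large alphabets exact samples offer no such escape. They can be manufactured from noisy linear equations, with exactly the right distribution and in unlimited quantity.

### 1.1 Contributions

- We construct QRound, an exact reduction from LWE with bounded noise to a deterministic function of three inner products on uniform inputs (Theorem 1). The modulus is polynomial in the noise parameters and does not depend on the number of samples.

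- We deduce that the sparse Fourier transform from noiseless random samples is as hard as LWE (Theorem 2). Under subexponential LWE, even a normalized squared error of $1-6/p$ requires time $2^{S^{\Omega(1)}}$. With chosen samples, the same functions are recovered in polynomial time.

- We show that the form of this bound is correct. For $\pm1$-valued functions on $\mathbb Z_p^n$ with $S=p^3$, linearization takes time $n^{O(p)}$ (Proposition 1). At $n=p$, the complexity is therefore $2^{p^{\Theta(1)}}$ under subexponential LWE.

- We obtain from LWE the hardness of learning one-hidden-layer networks, depth-two threshold circuits and finite automata from noiseless uniform examples (Corollary 1).

### 1.2 Related Work

With chosen samples, significant Fourier coefficients can be found in polynomial time on every finite abelian group [3]. Faster or more robust algorithms are known for many groups; see [1, 2, 4] and their references. With random samples on the Boolean cube, Kocaoglu et al. [6] achieve time $\mathrm{poly}(n,2^S)$ under a condition that generic coefficients satisfy. The usual evidence of hardness for the noiseless problem is that it contains junta learning [6, 7]. That evidence cannot give a lower bound beyond $n^{O(\log S)}$.

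The closest work concerns *learning with rounding*, introduced by Banerjee, Peikert and Rosen [9] as a deterministic form of Regev's LWE [8]. It rounds one inner product modulo $p$, which gives a $p$-sparse function. The reductions from LWE in [9, 10, 11] need $p$ to exceed the number of samples, so they do not cover an algorithm that draws even $S=p$ samples. Newton and Richelson [12] proved a barrier for a natural class of reductions that would remove this restriction. Montgomery [13] obtained a polynomial modulus and unboundedly many samples for a different deterministic problem, based on lattice rounding. Kim [14] built pseudorandom functions from LWE with a polynomial modulus by chaining rounded products. To our knowledge, neither construction gives a sparse spectrum under uniform inputs.

Two ingredients of QRound have precedents. Writing a target distribution as a mixture of affine images of a standard noise was used for parities by Golowich, Moitra and Rohatgi [15]. The randomization in Section 3.1 is the familiar masking of a product [16, 17]. The new steps are the one-sided noise of Section 3.2 and the exact decomposition of Section 3.3.

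## 2 Problem Setup

An algorithm receives $\mathbf q$, $S$ and independent pairs $(\mathbf m,f(\mathbf m))$. Here $\mathbf m$ is uniform on $\mathbb Z_{\mathbf q}$ and $f:\mathbb Z_{\mathbf q}\to\{\pm1\}$ is $S$-sparse. The algorithm *attains error $\eta$ in time $\tau$* if, for every such $f$, with probability at least $2/3$ it outputs within $\tau$ steps a circuit computing a rational-valued $\hat f$ with

$$
\mathrm{NMSE}=\frac{\|\hat f-f\|^2}{\|f\|^2}=\mathbb E_{\mathbf m}\big(\hat f(\mathbf m)-f(\mathbf m)\big)^2\le\eta .
$$

A list of estimated Fourier coefficients yields such a circuit, with polynomial overhead and a negligible increase in error. The zero function has error $1$.

Let $p$ be a prime and $\chi$ a distribution on $\mathbb Z$. An *LWE sample* with secret $\mathbf s\in\mathbb Z_p^d$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)\in\mathbb Z_p^{d+1}$, where $\mathbf a$ is uniform and $e\sim\chi$ is independent of $\mathbf a$. The problem $\mathrm{LWE}(d,p,\chi)$ is to distinguish independent LWE samples with a uniform secret from independent uniform vectors. An algorithm may draw as many samples as its time allows. Its *advantage* is the difference between its two acceptance probabilities.

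Let $\chi_d$ be the normal distribution with mean $0$ and variance $d$, rounded to the nearest integer. Our reductions are unconditional. To turn them into lower bounds we use the following standard assumption.

**Assumption 1.** For primes $p=p(d)$ with $d\le p\le d^{O(1)}$:

1. No polynomial-time algorithm for $\mathrm{LWE}(d,p,\chi_d)$ has advantage $1/\mathrm{poly}(d)$.
2. For some $0<\theta\le1$, advantage $1/2$ requires time $2^{\Omega(d^\theta)}$.

Regev [8, Theorem 1.1 and Section 4] proved that part 1 holds unless the lattice problems GapSVP and SIVP in dimension $d$ can be approximated within $\tilde O(p\sqrt d)$, in the worst case, in quantum polynomial time. The standard attacks are consistent with part 2 for $\theta=1$ [18].

## 3 QRound: Bounded Noise

In this section $\chi$ is supported on $\{-B,\dots,B\}$ for an integer $B\ge1$, has rational probabilities, and satisfies $\chi(0)>0$. Define

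$$
\Phi(\mathbf h)=h_1h_2+h_3,\qquad \mathbf h\in\mathbb Z_p^3 .
$$

Partition $\mathbb Z_p=\{0,\dots,p-1\}$ into intervals $I_1,I_2,\dots$, and let $R(t)$ be the index of the interval containing $t$. For a hidden $\mathbf z\in\mathbb Z_p^{d+1}$, an input $\mathbf V\in\mathbb Z_p^{3\times(d+1)}$ with rows $\mathbf v_1,\mathbf v_2,\mathbf v_3$ has the label

$$
R(\Phi(\mathbf V\mathbf z))=R\big(\langle\mathbf v_1,\mathbf z\rangle\langle\mathbf v_2,\mathbf z\rangle+\langle\mathbf v_3,\mathbf z\rangle\big). \tag{2}
$$

If the rows of $\mathbf V$ are LWE samples and $\mathbf z=(-\mathbf s,1)$, then $\mathbf V\mathbf z$ is the noise vector $\mathbf e\sim\chi^3$. We can apply any affine map to this vector without knowing it, because

$$
\big(\mathbf L\mathbf V+[\,\mathbf 0\mid\mathbf c\,]\big)\mathbf z=\mathbf L\mathbf e+\mathbf c . \tag{3}
$$

QRound chooses the label $j$ first. It then draws a random invertible affine map under which $\mathbf L\mathbf e+\mathbf c$ is exactly uniform on $\Phi^{-1}(I_j)$. The construction has three steps: 1) randomizing on level sets, 2) making the noise one-sided, and 3) filling an interval.

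### 3.1 Randomizing on Level Sets

Fix $t\in\mathbb Z_p$, a nonzero $\lambda\in\mathbb Z_p$ and an invertible $\mathbf M\in\mathbb Z_p^{3\times3}$. For independent uniform $u,w\in\mathbb Z_p$, set

$$
\mathbf L=\begin{bmatrix}\lambda&0&0\\0&1&0\\-\lambda w&-u&\lambda\end{bmatrix}\mathbf M,
\qquad
\mathbf c=\begin{bmatrix}u\\ w\\ t-uw\end{bmatrix}. \tag{4}
$$

**Lemma 1.** *The matrix $\mathbf L$ is invertible. For each fixed $\mathbf e$, the vector $\mathbf L\mathbf e+\mathbf c$ is uniform on the level set $\{\mathbf h:\Phi(\mathbf h)=t+\lambda\Phi(\mathbf M\mathbf e)\}$.*

*Proof.* See Appendix A.2.

The problem is now one-dimensional. We must choose $(t,\lambda,\mathbf M)$ at random so that $t+\lambda\Phi(\mathbf M\mathbf e)$ is uniform on an interval.

### 3.2 One-Sided Noise

The ends of the interval are the difficult part. A bell-shaped noise that never leaves the interval can reach an endpoint only with its extreme tail. We need a noise with substantial mass at the very edge of its support.

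A positive definite quadratic form in $\mathbf e$ has this property, since its minimum occurs at $\mathbf e=\mathbf 0$. Over the integers, a product of two linear forms is never positive definite. Modulo $p$, it can agree with a positive definite form whose coefficients are only $O(\sqrt p)$.

**Lemma 2.** *For every prime $p\ge17$, one can compute in time $\mathrm{poly}(p)$ an invertible $\mathbf M_+\in\mathbb Z_p^{3\times3}$ and an integer polynomial $Y$ with $Y(\mathbf 0)=0$ such that, for all $\mathbf e\in\{-B,\dots,B\}^3$,*

$$
\Phi(\mathbf M_+\mathbf e)\equiv Y(\mathbf e)\pmod p,\qquad 0\le Y(\mathbf e)\le19B^2\sqrt p .
$$

*Proof.* See Appendix A.3. Appendix A.1 works out the case $p=101$.

### 3.3 Filling an Interval

Two noises are now available, each with any shift and any nonzero multiplier. The identity matrix gives the narrow noise

$$
X=e_1e_2+e_3+2B^2\in\{0,\dots,4B^2\},
$$

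and $\mathbf M_+$ gives the one-sided noise $Y=Y(\mathbf e)$, which vanishes with probability at least $\chi(0)^3$.

Translates of $X$ fill an interval except for a deficit near each end. We cover the deficit with the atom of $\lambda Y$ at zero. The rest of $\lambda Y$ lands in the interior, and this excess must be removed exactly. For that purpose we let the multiplier $\lambda$ be a shifted copy of $X$. The excess created when $Y=y$ then consists of translates of $yX$, which are available noises themselves and can be withheld from the filling.

**Lemma 3.** *Let $K,W\ge1$ be integers. Let $X\in\{0,\dots,K\}$ and $Y\in\{0,\dots,W\}$ be random variables with $\Pr(Y=0)\ge\beta>0$. If $T\ge7KW/\beta$, then the uniform distribution on $T$ consecutive integers is a mixture of the laws of*

$$
t+\lambda X\quad\text{and}\quad t+\lambda Y,\qquad t,\lambda\in\mathbb Z,\quad 0<|\lambda|<T .
$$

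*The mixture weights can be computed from the laws of $X$ and $Y$ with $\mathrm{poly}(T)$ arithmetic operations.*

*Proof.* See Appendix A.4.

Algorithm 1 combines the three steps.

> **Algorithm 1: QRound**
>
> **Require:** three vectors of $\mathbb Z_p^{d+1}$, forming the rows of $\mathbf V$
>
> 1. Draw a label $j$ with probability $|I_j|/p$.
> 2. Draw a component, $t+\lambda X$ or $t+\lambda Y$, from the mixture that Lemma 3 gives for $I_j$.
> 3. In the first case, set $\mathbf M\leftarrow\mathbf I$ and $t\leftarrow t+2\lambda B^2$. In the second, set $\mathbf M\leftarrow\mathbf M_+$.
> 4. Draw $u,w$ and form $\mathbf L,\mathbf c$ by Equation (4).
> 5. Return $\mathbf V'=\mathbf L\mathbf V+[\,\mathbf 0\mid\mathbf c\,]$ and $j$.

**Theorem 1.** *Let $p$ be prime, and suppose that every interval $I_j$ has length at least $600B^4\sqrt p/\chi(0)^3$. For every $d$ and every $\mathbf s\in\mathbb Z_p^d$, the following hold exactly.*

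1. *If the input consists of three independent LWE samples with secret $\mathbf s$ and noise $\chi$, then $\mathbf V'$ is uniform and $j=R(\Phi(\mathbf V'\mathbf z))$, where $\mathbf z=(-\mathbf s,1)$.*
2. *If the input is uniform, then $\mathbf V'$ is uniform and independent of $j$.*

*After preprocessing in time polynomial in $p$ and the bit length of $\chi$, each call uses a constant number of draws from stored distributions and $O(d)$ operations in $\mathbb Z_p$.*

*Proof.* See Appendix A.5.

Independent calls give independent outputs. Hence any test that distinguishes $m$ samples of (2) from samples with independent labels solves LWE from $3m$ samples with the same advantage, however large $m$ is.

## 4 QRound: Gaussian Noise and Sparse Spectra

We now use two intervals. Let $g(t)=1$ for $0\le t\le(p-1)/2$ and $g(t)=-1$ on the rest of $\mathbb Z_p$, and let $G$ be the Fourier transform of $g$. Define

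$$
f_{\mathbf z}(\mathbf V)=g(\Phi(\mathbf V\mathbf z)).
$$

For $k_3\ne0$, summing first over $k_1$ shows that

$$
\frac1p\sum_{k_1,k_2\in\mathbb Z_p}\omega_p^{-k_1k_2/k_3+k_1h_1+k_2h_2}=\omega_p^{k_3h_1h_2}.
$$

Substituting this into the expansion of $g$ gives

$$
f_{\mathbf z}(\mathbf V)=G[0]+\frac1p\sum_{k_3\ne0}\sum_{k_1,k_2}G[k_3]\,\omega_p^{-k_1k_2/k_3}\prod_{i=1}^3\omega_p^{\langle\mathbf v_i,\,k_i\mathbf z\rangle}. \tag{5}
$$

Thus $f_{\mathbf z}$ is $p^3$-sparse. Gaussian noise is bounded by $2d$ except with exponentially small probability, so Theorem 1 applies after truncation.

**Theorem 2.** *Let $d$ be sufficiently large, let $p$ be a prime with $10^{12}d^{11}\le p\le2^{d/4}$, and let $S=p^3$. Suppose that at least $3(d+1)$ of the alphabet sizes $q_i$ are divisible by $p$. If an algorithm attains error $1-6/p$ in time $\tau\le2^d$, then $\mathrm{LWE}(d,p,\chi_d)$ can be solved with advantage at least $1/2$ in time $\mathrm{poly}(\tau,p,\log N)$.*

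*In particular, take $p=\Theta(d^{11})$ and $\log N\le\mathrm{poly}(p)$. Under part 1 of Assumption 1, no algorithm attains this error in time $\mathrm{poly}(S,\log N)$. Under part 2, every algorithm that attains it needs time*

$$
2^{\Omega(p^{\theta/11})}=2^{\Omega(S^{\theta/33})}.
$$

*Proof.* See Appendix A.6.

For a prime alphabet, growth of the alphabet size is necessary for such a bound. The next statement follows from standard linearization arguments [7, 19, 20], and we include it for comparison.

**Proposition 1.** *Let every $q_i$ equal an odd prime $p$. For every $\eta>0$, error $\eta$ can be attained in time $(n+1)^{O(p\log_pS)}\cdot\mathrm{poly}(n,p,S,1/\eta)$.*

*Proof.* See Appendix A.7.

## 5 Applications

Klivans and Sherstov [21] derived the hardness of learning depth-two threshold circuits from lattice problems, for a specially constructed input distribution. Daniely and Vardi [22] proved hardness for automata and depth-three circuits under the uniform distribution, assuming local pseudorandom generators. Chen et al. [23] proved noise-free hardness for two-hidden-layer networks on Gaussian inputs, assuming that learning with rounding is hard for a polynomial modulus.

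Since $f_{\mathbf z}$ depends on only three inner products, it is computed by very shallow models. This gives hardness under the uniform distribution from LWE alone.

**Corollary 1.** *Fix $\eta<1$. Under part 1 of Assumption 1, no polynomial-time algorithm attains error $\eta$ from noiseless uniform examples on $\{0,1\}^n$ for all $\pm1$-valued functions in any one of the following classes:*

1. *functions $\psi(\langle\mathbf w,\mathbf x\rangle)$ of one linear form with polynomially bounded integer weights;*
2. *one-hidden-layer ReLU networks with polynomial size and weights;*
3. *depth-two threshold circuits with polynomial size and weights;*
4. *deterministic finite automata of polynomial size.*

*Under part 2, each of these problems requires time $2^{n^{\Omega(1)}}$.*

*Proof.* See Appendix A.8.

## 6 Conclusion and Future Work

Under LWE, the ability to choose samples separates polynomial time from time $2^{S^{\Omega(1)}}$ for the sparse Fourier transform over large alphabets. This holds for exactly sparse, Boolean-valued functions with no noise. Any efficient procedure that works from random data alone, including one that fits a surrogate model and queries it, must therefore use some property of the function beyond sparsity.

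Several questions remain open. The spectrum in Equation (5) lies in a three-dimensional subspace, so our theorem does not address the random-support model of [1]. The product term in $\Phi$ is essential to our proof, which does not settle ordinary learning with rounding for a polynomial modulus. We also expect that the exponent $11$ can be reduced.

Finally, we need a large common prime factor. Boneh et al. [24] proposed a candidate weak pseudorandom function that rounds an inner product modulo $6$, which suggests that even small alphabets are hard when different primes are mixed. Our method meets an obstacle there. Wide Gaussian noise is almost uniform modulo each small prime. In contrast, for distinct primes $p_i$, no proper nonempty subset of $\prod_i\mathbb Z_{p_i}^3$ projects uniformly onto every factor, since its size would be divisible by every $p_i^3$. Basing that case on a standard assumption will require another idea.

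## A Appendix

### A.1 Simple Example

We illustrate Lemma 2 with $p=101$. Let

$$
\mathbf M_+=\begin{bmatrix}4&76&-10\\4&76&10\\0&1&0\end{bmatrix}.
$$

Then

$$
\begin{aligned}
\Phi(\mathbf M_+\mathbf e)&=(4e_1+76e_2)^2-100e_3^2+e_2\\
&\equiv16e_1^2+2e_1e_2+19e_2^2+e_3^2+e_2\pmod{101}.
\end{aligned}
$$

For $\mathbf e\in\{-1,0,1\}^3$, the last expression lies between $0$ and $39$, and it vanishes only at $\mathbf e=\mathbf 0$.

Consider the interval $\{0,\dots,50\}$. The choice $(t,\lambda)=(0,1)$ puts mass $\chi(0)^3$ on its left endpoint and never leaves the interval. The choice $(t,\lambda)=(50,-1)$ does the same at its right endpoint. In both cases the reduction knows the label without knowing $\mathbf e$.

### A.2 Proof of Lemma 1

The determinant of $\mathbf L$ is $\lambda^2\det\mathbf M\ne0$. Write $\mathbf x=\mathbf M\mathbf e$ and $\mathbf h=\mathbf L\mathbf e+\mathbf c$. Then

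$$
h_1=\lambda x_1+u,\qquad h_2=x_2+w,\qquad h_3=\lambda x_3-\lambda wx_1-ux_2-uw+t .
$$

Expanding gives $h_1h_2+h_3=t+\lambda(x_1x_2+x_3)$. The pair $(h_1,h_2)$ is uniform on $\mathbb Z_p^2$, and each level set of $\Phi$ contains exactly one point for each value of this pair. ∎

### A.3 Proof of Lemma 2

Let $\alpha$ be the power of two with $\sqrt p\le\alpha^2<4\sqrt p$. Choose $\mu\in\{1,3,5,7\}$ with $-\mu p\equiv1\pmod 8$. An integer congruent to $1$ modulo $8$ is a square modulo every power of two. So there is an integer $\nu$ with

$$
0\le\nu\le\alpha^2/2,\qquad \nu^2\equiv-\mu p\pmod{\alpha^2}.
$$

Define the integers $\gamma=(\nu^2+\mu p)/\alpha^2$ and $r=\lfloor\sqrt p\rfloor$. They satisfy

$$
0<\gamma\le\alpha^2/4+7\sqrt p<8\sqrt p,\qquad 0<p-r^2\le2\sqrt p .
$$

Set

$$
Y(\mathbf e)=\alpha^2e_1^2+2\nu e_1e_2+\gamma e_2^2+(p-r^2)e_3^2+e_2 .
$$

**Range.** Clearly $Y(\mathbf 0)=0$, and

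$$
Y(\mathbf e)\le(4+4+8+2)B^2\sqrt p+B\le19B^2\sqrt p .
$$

Completing the square gives

$$
Y(\mathbf e)=\Big(\alpha e_1+\frac\nu\alpha e_2\Big)^2+\Big(\frac{\mu p}{\alpha^2}e_2^2+e_2\Big)+(p-r^2)e_3^2 .
$$

Since $p\ge17$, we have $\alpha^2<4\sqrt p<p$. The middle term is therefore at least $e_2^2+e_2$, which is nonnegative for an integer $e_2$. Hence $Y(\mathbf e)\ge0$.

**Factorization.** Now work in $\mathbb Z_p$, where $\alpha$ is invertible, and put $x=\alpha e_1+\alpha^{-1}\nu e_2$. Since $\gamma\equiv\alpha^{-2}\nu^2$,

$$
Y(\mathbf e)\equiv x^2-r^2e_3^2+e_2=(x-re_3)(x+re_3)+e_2=\Phi(\mathbf M_+\mathbf e),
$$

where

$$
\mathbf M_+=\begin{bmatrix}\alpha&\alpha^{-1}\nu&-r\\ \alpha&\alpha^{-1}\nu&r\\0&1&0\end{bmatrix}.
$$

Its determinant is $-2\alpha r$, which is nonzero modulo $p$. All the parameters can be found by exhaustive search in time $\mathrm{poly}(p)$. ∎

### A.4 Proof of Lemma 3

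By translation, we may take the interval to be $[0,T)$. All intervals in this proof consist of integers. We identify measures on $\mathbb Z$ with their mass functions and write $*$ for convolution.

Let $\mathcal C$ be the set of finite nonnegative combinations of the laws listed in the lemma. It is closed under sums and under convolution with finitely supported nonnegative functions. It suffices to show that $\mathbf 1_{[0,T)}\in\mathcal C$, because the weights then sum to $T$ and can be normalized.

Put $D=\lceil K/\beta\rceil\le2K/\beta$. The hypothesis on $T$ gives

$$
T\ge2K+W(3K+D). \tag{6}
$$

Let $\pi_y=\Pr(Y=y)$. For $1\le y\le W$, let $\xi_y$ be the law of $yX$. Since $W<T$, each $\xi_y$ is in $\mathcal C$. For $0\le y\le W$, let

$$
J_y=\mathbf 1_{[0,\,T-K-yK)} .
$$

**Step 1: the deficit.** The function $J_0*\xi_1$ is at most $1$, is supported in $[0,T)$, equals $1$ on $[K,T-K)$, and has total mass $T-K$. Therefore

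$$
\mathbf 1_{[0,T)}=J_0*\xi_1+\rho^++\rho^-, \tag{7}
$$

where $\rho^+\ge0$ is supported in $[0,K)$, $\rho^-\ge0$ is supported in $[T-K,T)$, and their masses sum to $K$.

**Step 2: one law, conditioned in two ways.** Let $U$ be uniform on $[2K,2K+D)$, and let $\upsilon_y^\pm$ be the law of $\pm yU$. Taking $X$, $Y$ and $U$ independent, let $\kappa^\pm$ be the law of $(X\pm U)Y$.

We always have $0<|X\pm U|<3K+D<T$. Conditioning on $X\pm U$ therefore shows that $\kappa^\pm\in\mathcal C$. Conditioning on $Y$ instead shows that

$$
\kappa^\pm=\pi_0\,\delta_0+\sum_{y=1}^W\pi_y\,\upsilon_y^\pm*\xi_y , \tag{8}
$$

where $\delta_0$ is the unit mass at zero. Define

$$
E_y=\pi_0^{-1}\big(\rho^+*\upsilon_y^++\rho^-*\upsilon_y^-\big).
$$

Convolve (8) with $\rho^\pm/\pi_0$, solve for $\rho^\pm$, and substitute into (7). Using $\sum_{y\ge0}\pi_y=1$, we obtain

$$
\mathbf 1_{[0,T)}=\pi_0\,J_0*\xi_1+\frac{\rho^+*\kappa^++\rho^-*\kappa^-}{\pi_0}+\sum_{y=1}^W\pi_y\big(J_0*\xi_1-E_y*\xi_y\big). \tag{9}
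$$

The first two terms lie in $\mathcal C$. It remains to treat each term of the sum.

**Step 3: absorbing the excess.** Fix $1\le y\le W$. Since convolution is commutative,

$$
J_0*\xi_1-E_y*\xi_y=(J_0-J_y*\xi_y)*\xi_1+(J_y*\xi_1-E_y)*\xi_y . \tag{10}
$$

We show that both functions in parentheses are nonnegative.

The function $J_y*\xi_y$ is at most $1$. It is supported in $[0,T-K)$, because $0\le yX\le yK$. Hence $J_0-J_y*\xi_y\ge0$.

The function $J_y*\xi_1$ is nonnegative and equals $1$ on $[K,T-K-yK)$. Every atom of $\upsilon_y^\pm$ has mass $1/D$, so

$$
E_y\le\frac{K}{\pi_0D}\le1 .
$$

It is therefore enough to check that $E_y$ is supported in $[K,T-K-yK)$. Let $u\in[2K,2K+D)$.

- If $t\in[0,K)$, then $t+yu\ge2K$. By (6), $t+yu<K+y(2K+D)\le T-K-yK$.
- If $t\in[T-K,T)$, then $t-yu<T-2yK\le T-K-yK$. By (6), $t-yu>T-K-y(2K+D)\ge K$.

Thus $J_y*\xi_1-E_y\ge0$. The right side of (10) lies in $\mathcal C$, and so does the right side of (9).

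Equations (9) and (10), together with the laws of $X\pm U$, give the weights explicitly. Evaluating them takes $\mathrm{poly}(T)$ arithmetic operations. ∎

### A.5 Proof of Theorem 1

Since $|I_j|\le p$, the hypothesis implies $\sqrt p\ge600B^4$. In particular, Lemma 2 applies. We use Lemma 3 with

$$
K=4B^2,\qquad W=\lfloor19B^2\sqrt p\rfloor,\qquad\beta=\chi(0)^3,\qquad T=|I_j| .
$$

Its condition holds because $7KW/\beta\le532B^4\sqrt p/\chi(0)^3$. Every multiplier satisfies $0<|\lambda|<T\le p$, so it is nonzero modulo $p$. By Lemma 1, $\mathbf L$ is always invertible. The triple $(j,\mathbf L,\mathbf c)$ is drawn independently of the input.

**Part 1.** Write $\mathbf V=[\,\mathbf A\mid\mathbf A\mathbf s+\mathbf e\,]$, where $\mathbf A\in\mathbb Z_p^{3\times d}$ is uniform and $\mathbf e\sim\chi^3$ is independent of $\mathbf A$. Put $\mathbf h=\mathbf L\mathbf e+\mathbf c$. Then

$$
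\mathbf V'=[\,\mathbf L\mathbf A\mid\mathbf L\mathbf A\mathbf s+\mathbf h\,],\qquad\mathbf V'\mathbf z=\mathbf h .
$$

By Lemmas 1 and 2, $\Phi(\mathbf h)$ equals, modulo $p$, the component drawn in line 2 evaluated at $\mathbf e$. By Lemma 3, it is uniform on $I_j$ given $j$. Consequently $j=R(\Phi(\mathbf h))$ with probability one. Since $j$ has probability $|I_j|/p$, the value $\Phi(\mathbf h)$ is uniform on $\mathbb Z_p$.

Lemma 1 also shows that $\mathbf h$ is uniform on its level set given $\Phi(\mathbf h)$. All level sets have $p^2$ elements, so $\mathbf h$ is uniform on $\mathbb Z_p^3$.

Given $(j,\mathbf L,\mathbf c,\mathbf e)$, the matrix $\mathbf L\mathbf A$ is uniform. Hence the pair $(\mathbf L\mathbf A,\mathbf h)$ is uniform. The map from this pair to $\mathbf V'$ is a bijection, so $\mathbf V'$ is uniform.

**Part 2.** For each value of $(j,\mathbf L,\mathbf c)$, the map $\mathbf V\mapsto\mathbf V'$ is a bijection. So $\mathbf V'$ is uniform given $j$.

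**Cost.** The laws of $X$ and $Y$ are found by enumerating $(2B+1)^3\le p$ vectors. The weights in (9) and (10) are polynomials of bounded degree in the probabilities of $\chi$ and in $1/\pi_0$, so their bit lengths are polynomial. Each call then multiplies a $3\times3$ matrix by a $3\times(d+1)$ matrix. ∎

### A.6 Proof of Theorem 2

We first truncate the noise, then embed the hard function in $\mathbb Z_{\mathbf q}$, and finally turn the algorithm into a distinguisher.

**Truncation.** Let $B=2d$. The Gaussian tail and density bounds give

$$
\Pr_{e\sim\chi_d}(|e|>B)\le2\exp(-2d),\qquad
\chi_d(0)\ge\frac{\exp(-1/(8d))}{\sqrt{2\pi d}}\ge\frac1{3\sqrt d}.
$$

For $0<|e|\le B$, let $\chi(e)\ge0$ be an $O(d)$-bit approximation of $\chi_d(e)$ from below, with error at most $2^{-3d}$. Put all the remaining mass at zero. Then $\chi(0)\ge1/(3\sqrt d)$. For large $d$, the total variation distance between $\chi$ and $\chi_d$ is at most $2^{-2d}$.

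Since $\sqrt p\ge10^6d^{11/2}$,

$$
\frac{600B^4\sqrt p}{\chi(0)^3}\le259200\,d^{11/2}\sqrt p\le\frac{p-1}2 .
$$

So Theorem 1 applies to $\chi$ and the two intervals that define $g$. We write the label as $y\in\{\pm1\}$. Its mean is $1/p$.

**Embedding.** Choose $3(d+1)$ coordinates with $p\mid q_i$. Let $\mathbf V(\mathbf m)$ list these coordinates of $\mathbf m$ modulo $p$, and set $f(\mathbf m)=f_{\mathbf z}(\mathbf V(\mathbf m))$. Since $\omega_p^{km_i}=\omega_{q_i}^{k(q_i/p)m_i}$, Equation (5) shows that $f$ is $p^3$-sparse on $\mathbb Z_{\mathbf q}$.

Given an output $(\mathbf V',y)$ of QRound, draw $\mathbf m$ uniformly subject to $\mathbf V(\mathbf m)=\mathbf V'$. All fibers of this map have the same size. By Theorem 1, LWE input with noise $\chi$ yields a uniform $\mathbf m$ with $y=f(\mathbf m)$. Uniform input yields a uniform $\mathbf m$ with an independent $y$.

**The distinguisher.** Run the algorithm on these pairs for $\tau$ steps, and reject if it does not output a circuit $\hat f$. Let $\tilde f$ be $\hat f$ clipped to $[-1,1]$. Generate $10p^2$ fresh pairs, and accept if the average of $y\tilde f(\mathbf m)$ is at least $2/p$.

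Suppose the input is LWE with noise $\chi$. Clipping cannot increase the error, so with probability at least $2/3$,

$$
1-\frac6p\ge\mathbb E(f-\tilde f)^2\ge1-2\,\mathbb E[f\tilde f].
$$

In that event $\mathbb E[y\tilde f(\mathbf m)]\ge3/p$.

Suppose instead that the input is uniform. For every $\tilde f$, independence gives

$$
\mathbb E[y\tilde f(\mathbf m)]=\mathbb E[y]\,\mathbb E[\tilde f]\le1/p .
$$

By Hoeffding's inequality, the empirical average deviates by $1/p$ in a given direction with probability at most $\exp(-5)<0.01$. The acceptance probability is therefore at least $0.66$ in the first case and at most $0.01$ in the second.

The distinguisher uses at most $3(\tau+10p^2)=O(2^d)$ input samples. Replacing $\chi$ by $\chi_d$ thus changes its acceptance probability by $O(2^{-d})$. The same bound holds for implementing the random choices behind each pair with fair coins, to total variation $2^{-2d}$. For large $d$ the advantage exceeds $1/2$, and the running time is $\mathrm{poly}(\tau,p,\log N)$.

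For the last assertions, $p$, $S$ and $\log N$ are polynomial in $d$. A polynomial $\tau$ would contradict part 1 of Assumption 1. Under part 2, either $\tau>2^d$ or $\mathrm{poly}(\tau,d)\ge2^{\Omega(d^\theta)}$. In both cases $\tau\ge2^{\Omega(d^\theta)}$, and $d=\Theta(p^{1/11})=\Theta(S^{1/33})$. ∎

### A.7 Proof of Proposition 1

By (1), the integer matrix $(f(\mathbf m+\mathbf m'))_{\mathbf m,\mathbf m'}$ has rank at most $S$ over $\mathbb C$, and hence also over $\mathbb Z_p$. So the translates of $f\bmod p$ span a space of dimension at most $S$.

Write $f\bmod p$ as a polynomial with individual degrees below $p$. Let $\mathbf m^{\mathbf a}$ be its leading monomial in graded lexicographic order. For $\mathbf 0\le\mathbf b\le\mathbf a$, take $b_i$ finite differences in each coordinate $i$. The result is a combination of translates, and its leading monomial is $\mathbf m^{\mathbf a-\mathbf b}$ because every $a_i<p$. These polynomials are linearly independent, so $\prod_i(a_i+1)\le S$.

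Concavity gives $a\le(p-1)\log_p(a+1)$ for $0\le a\le p-1$. The total degree of $f\bmod p$ is therefore at most $\Delta=(p-1)\log_pS$.

A nonzero polynomial with individual degrees below $p$ and total degree at most $\Delta$ is nonzero on at least a fraction $p^{-\Delta/(p-1)}=1/S$ of $\mathbb Z_p^n$ [25]. There are at most $(n+1)^\Delta$ monomials of this kind. By a union bound, $O(S(n+1)^\Delta\log p)$ random samples leave only one consistent polynomial with probability at least $2/3$. Gaussian elimination finds it. Since $p$ is odd, this gives a circuit that computes $f$ exactly.

If the Fourier coefficients are wanted, the circuit supplies chosen samples. The algorithm of [3] then lists all frequencies with $|F[\mathbf k]|^2\ge\eta/(2S)$ in time $\mathrm{poly}(\log N,S/\eta)$, and their coefficients can be estimated by sampling. ∎

### A.8 Proof of Corollary 1

Take $p=\Theta(d^{11})$ as in Theorem 2. Represent each entry of $\mathbf V$ by a $3d$-bit integer, read modulo $p$. This turns $f_{\mathbf z}$ into a function of $\mathbf x\in\{0,1\}^n$ with $n=9d(d+1)$.

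Replace each entry produced by QRound with a uniformly random $3d$-bit representative. The result is within total variation $p\,2^{-3d}$ of uniform bits. For $\tau\le2^d$, the distinguisher of Appendix A.6 uses $O(d\,2^d)$ entries, so the total error is $o(1)$. That distinguisher therefore applies to any learner for this Boolean function, since $\eta\le1-6/p$ for large $d$.

It remains to place the function in the four classes. Each $\langle\mathbf v_i,\mathbf z\rangle$ is congruent modulo $p$ to a linear form $H_i(\mathbf x)$ with coefficients in $\{0,\dots,p-1\}$. Thus $0\le H_i<Q$, where $Q=pn$. The single linear form

$$
H=H_1+QH_2+Q^2H_3\in[0,Q^3)
$$

determines all three $H_i$. So the function equals $\psi(H(\mathbf x))$ for some $\pm1$-valued $\psi$, which gives class 1.

For an integer $H\in[0,Q^3)$,

$$
\psi(H)=\psi(0)+\sum_{\ell=1}^{Q^3-1}\big(\psi(\ell)-\psi(\ell-1)\big)\,\mathbf 1\{H\ge\ell\}.
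$$

Taking the sign of the right side gives a depth-two threshold circuit, which is class 3. Substituting

$$
\mathbf 1\{H\ge\ell\}=\mathrm{ReLU}(H-\ell+1)-\mathrm{ReLU}(H-\ell)
$$

gives class 2. For class 4, an automaton with $(n+1)p^3$ states stores its position and the three partial sums modulo $p$.

All sizes and weights are polynomial in $n$. Since $d=\Theta(\sqrt n)$, part 2 of Assumption 1 gives the lower bound $2^{\Omega(n^{\theta/2})}$. ∎
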